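\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[left=2.05cm,right=2.05cm,top=2.95cm,bottom=2.8cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\KL}[2]{\mathrm{KL}({#1}\|{#2})}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pb}{p_{\mathrm{alg}}}
\newcommand{\mub}{\mu_{\mathrm{alg}}}
\newcommand{\El}{E_{\mathrm{learn}}}
\newcommand{\Ef}{E_{\mathrm{fact}}}
\newcommand{\bigO}{\mathcal{O}}

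\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exponentially Small Factorization Error for \\ Masked Diffusions with Residual Remasking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Masked Diffusion Models (MDMs) generate $N$ tokens in $K$ rounds by treating the tokens of each round as conditionally independent. The general bound on the resulting error, in relative entropy, is of order $N/K$, and on some targets no unmasking order is accurate unless $K=N$. We show that the trade-off becomes exponential if coordinates can be remasked, provided that each step uses the values it erases as its random seed and is trained by cross-entropy on the residuals of the previous step. When masks have size $m$ with probability proportional to $1/m$, each exact step multiplies the expected error by exactly $1-1/H_N$, for every target, where $H_N$ is the harmonic number. Hence $\bigO(\log^2N)$ factorized steps suffice for any distribution over a fixed vocabulary, and the learning errors of the steps are averaged rather than summed. We also obtain an error per token of $e^{-\Omega(\sqrt K)}$ at any sequence length, and we prove lower bounds matching both rates, even for masks tailored to the target. The steps are coupling layers, so these results also give the worst-case rate of layer-wise training for coupling flows with coordinate masks.
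\end{abstract}

\section{Set-up, background and objectives}

Let $\pi$ be a probability distribution on $\sX^N$, where $\sX=\{0,\dots,q-1\}$ is a vocabulary of size $q\geq2$. A masked diffusion model (MDM) \citep{austin2021,sahoo2024,shi2024} splits $[N]=\{1,\dots,N\}$ into blocks $z_1,\dots,z_K$, selected by a \emph{planner}, and fills one block per round. The tokens of a block are drawn independently from learned conditionals given the earlier blocks, at the cost of one evaluation of a network, the \emph{denoiser}. \citet{lavenant2025} bound the error in relative entropy by a learning error $\El$ plus a factorization error $\Ef$. For uniformly random blocks of nearly equal size they prove
\begin{equation}\label{eq:LZ}
\Ef\leq(\lceil N/K\rceil-1)\log q\,,
\end{equation}
see also \citep{li2025,chen2025}.

No choice of planner gives a small error with few rounds on all targets. Deterministic planners that know $\pi$ and see the generated values need order $N/\log N$ rounds on some binary targets \citep[Thm.~18]{wen2026}. On large vocabularies every planner may need all $N$ rounds (Appendix~\ref{app:examples}). One of the questions left open in \citep{lavenant2025} is how much can be gained by modifying coordinates after they have been generated. We study a way of doing so for which the gain is exponential and can be computed exactly.

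\paragraph{Where the factorization error goes}
If tokens are drawn by inverting distribution functions, an MDM with a fixed order is a deterministic function of $N$ uniform random numbers, its \emph{seed}. Running it backwards on a data point returns a seed that would have produced that point, which we call the \emph{residual}. As we will see, the law of the residual is exactly as far from uniform as the MDM is from $\pi$. The dependence lost by the factorized approximation is therefore still present in the residuals. A second masked model can be fitted to them and used to generate the seed of the first, and this can be repeated.

To make this precise we embed tokens in the unit cube. Given $\bx\sim\pi$, let $u_i=(x_i+\xi_i)/q$ with $\xi_i$ independent and uniform on $[0,1)$, so that $x_i=\lfloor qu_i\rfloor$. Let $\mu_0$ be the law of $\bu$. We write $\lambda$ for the uniform law on a unit cube of any dimension, identify laws with their densities, and set
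\[
\sD(\mu)=\KL{\mu}{\lambda}\,.
\]
Then $\sD(\mu_0)$ equals $N\log q$ minus the entropy of $\pi$, so $\sD(\mu_0)\leq N\log q$. A target $\pi$ on $\R^N$ fits the same framework: applying the standard normal distribution function to each coordinate gives a law $\mu_0$ with $\sD(\mu_0)=\KL{\pi}{\mathcal N(0,I)}$. We always assume $\sD(\mu_0)<\infty$.

\paragraph{Residual remasking}
A \emph{step} consists of a mask $M\subseteq[N]$ and, for each $i\in M$, a probability density $p_i(\,\cdot\,;\bu_{-M})$ on $[0,1]$ depending measurably on the visible coordinates $\bu_{-M}=(u_j)_{j\notin M}$. Let $F_i(\,\cdot\,;\bu_{-M})$ be its distribution function and $F_i^{-1}(v;\bu_{-M})=\min\{t\in[0,1]:F_i(t;\bu_{-M})\geq v\}$. The step defines two maps $T$ and $S$ of the cube. Both leave $\bu_{-M}$ unchanged, and
\[
(T\bu)_i=F_i(u_i;\bu_{-M})\,,\qquad (S\bu)_i=F_i^{-1}(u_i;\bu_{-M})\,,\qquad i\in M\,.
\]
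The map $T$ computes residuals. The map $S$ masks $M$ and generates it again from a product of univariate conditionals, using the erased values in place of fresh random numbers. We call the step \emph{exact} for $\mu$ if $p_i(u_i;\bu_{-M})=\mu(u_i|\bu_{-M})$ for all $i\in M$.

\begin{algorithm}[H]
\caption{Residual remasking}
\label{alg:res}
\begin{algorithmic}
\State \textbf{Training}, from samples of $\mu_0$
\For{$k=1,\dots,K$}
\State Choose a mask $M_k\subseteq[N]$
\State Fit $(p^k_i)_{i\in M_k}$ with the loss $-\sum_{i\in M_k}\E_{\mu_{k-1}}[\log p^k_i(u_i;\bu_{-M_k})]$ \hfill\emph{(Defines $T_k$ and $S_k$)}
\State Replace each sample $\bu$ by $T_k\bu$, whose law is $\mu_k=(T_k)_\#\mu_{k-1}$ \hfill\emph{(Pass to residuals)}
\EndFor
\State \textbf{Sampling}
\State Draw $\bu\sim\lambda$ and set $\bu\gets S_k\bu$ for $k=K,\dots,1$
\State \Return $\bu$ and the tokens $\bx=(\lfloor qu_i\rfloor)_{i\in[N]}$
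\end{algorithmic}
\end{algorithm}

Here $\#$ denotes the push-forward. We write $\mub$ and $\pb$ for the laws of the outputs $\bu$ and $\bx$, and $\sD_k=\sD(\mu_k)$. Masks are chosen once, during training. When they are random, $\mub$ and $\pb$ are the output laws given the masks.

\paragraph{Computational cost and what has to be learned}
Sampling takes $K$ network evaluations, as for an MDM with $K$ rounds. Each training problem is a masked prediction problem, whose inputs are computed from the data with fewer than $K$ evaluations. No teacher model is used and earlier steps are never refitted.

The difference with an MDM is that the conditionals being learned are those of the residual laws $\mu_k$. Algorithm~\ref{alg:res} thus changes training as well as sampling. Some change is unavoidable, since no algorithm that only queries the conditionals of $\pi$ samples every target with $o(N)$ queries \citep{chen2025}. As in \citep{lavenant2025}, the difficulty of learning conditionals enters our results only through a term $\El$.

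\paragraph{Objective and Contributions}
\emph{We want to determine how fast the error of Algorithm~\ref{alg:res} can decrease with $K$ without assumptions on the target, and which masks attain that rate.}

The average progress of one step is the area of a rectangle under the information profile of \citep{lavenant2025,chen2025}. For a harmonic law of the mask size, these areas average to a fixed fraction of the remaining error (Lemma~\ref{lem:harmonic}). This leads to our main result, Theorem~\ref{thm:exact}. For exact steps it reads
\begin{equation}\label{eq:headline}
\E\,\KL{\mu_0}{\mub}=\Big(1-\frac1{H_N}\Big)^K\sD_0\,,\qquad H_N=\sum_{m=1}^N\frac1m\leq1+\log N\,.
\end{equation}
With learned steps, a weighted average of their learning errors is added. A variant has error $Ne^{-(1-o(1))\sqrt K}$ for fixed $q$, uniformly in $N$ (Theorem~\ref{thm:dimfree}), to be compared with $N/K$ in \eqref{eq:LZ}. We then show that the one-step factor in \eqref{eq:headline} cannot be improved (Proposition~\ref{prop:onestep}), and that both exponents $K/\log N$ and $\sqrt K$ are optimal up to constants (Theorem~\ref{thm:lower}). In particular, the worst-case number of exact steps is $\Theta(\log^2N)$. Finally, the exponential rate is also attained by ordinary denoisers over the original vocabulary (Theorem~\ref{thm:tokens}).

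\paragraph{Related work}
For masked, uniform and remasking diffusions, \citep{chen2025,chenwang2026,dmitriev2026} give step counts that are linear in the total or dual total correlation, and \citep{wainwright2026} adapts the schedule to a finer measure of dependence. These quantities can be of order $N$, and the step counts grow like $1/\varepsilon$ with the accuracy. In \eqref{eq:headline} both dependences are logarithmic. Polynomial lower bounds for masked, uniform and Gaussian diffusions with approximate score oracles are discussed in \citep{chenwang2026}. Retraining has been used to reduce factorization error in \citep{yoo2025}. Seeds also appear in \citep{draxler2026}, where one network receives the seed and reproduces a whole auto-regressive generation. That construction shows that expressiveness alone is no obstacle to few-step sampling. Our question is what successive masked predictions achieve.

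The components of Algorithm~\ref{alg:res} come from the literature on normalizing flows. A step is a monotone coupling layer \citep{dinh2017,muller2019}, discrete auto-regressive models were viewed as flows in \citep{nielsen2020}, and fitting one layer at a time to transformed data is the principle of \citep{chen2000,inouye2018}. For coupling layers with rotations and equal splits, \citep{draxler2022} gives a geometric rate for the part of the error due to the covariance and leaves the remainder open, while \citep{draxler2024} proves convergence of layer-wise training in a sense weaker than relative entropy. What we add is the choice of masks, the resulting rates for the full relative entropy, and their optimality. The harmonic weights are those of the order-agnostic likelihood identity \citep{uria2014,hoogeboom2022}. The combinatorial part of our lower bound adapts the argument of \citet{alon1991} for broadcasting in radio networks.

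\section{Error decomposition}

Let $\sD(\mu)<\infty$. For $z\subseteq[N]$ let $d_\mu(z)=\KL{\mu(\bu_z)}{\lambda}$, with $d_\mu(\emptyset)=0$, and write $M^c=[N]\setminus M$. We define the \emph{gain} of a mask and the \emph{loss} of a step as
\begin{align*}
G(\mu,M)&=\sum_{i\in M}\E_\mu[\log\mu(u_i|\bu_{-M})]=\sum_{i\in M}\big(d_\mu(M^c\cup\{i\})-d_\mu(M^c)\big)\,,\\
L(\mu,M,p)&=\sum_{i\in M}\E_\mu\left[\log\frac{\mu(u_i|\bu_{-M})}{p_i(u_i;\bu_{-M})}\right].
\end{align*}
Both are sums of averaged relative entropies, hence non-negative. The gain is finite, and the loss vanishes for exact steps. We only consider steps with finite loss. The following is a version of the standard one-layer identity for coupling flows, see e.g.\ \citep{draxler2024}, in which densities are allowed to vanish.

\begin{proposition}\label{prop:error}
In Algorithm~\ref{alg:res} we have, for every $k$,
\begin{equation}\label{eq:onestep}
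\sD_k=\sD_{k-1}-G(\mu_{k-1},M_k)+L(\mu_{k-1},M_k,p^k)\,,\qquad G(\mu_{k-1},M_k)\leq\sD_{k-1}\,,
\end{equation}
and $S_kT_k\bu=\bu$ for $\mu_{k-1}$-almost every $\bu$. Moreover,
\[
\KL{\pi}{\pb}\leq\KL{\mu_0}{\mub}=\sD_K\,.
\]
\end{proposition}

\begin{proof}
Consider one step and drop the indices. Each $F_i$ is continuous, so $T\circ S$ is the identity. The law $\eta=S_\#\lambda$ has density $\prod_{i\in M}p_i(u_i;\bu_{-M})$ and satisfies $T_\#\eta=\lambda$. Also, $S\circ T$ is the identity $\eta$-almost everywhere. Since $L<\infty$ we have $\mu\ll\eta$, so the same holds $\mu$-almost everywhere. Thus $T$ maps the pair $(\mu,\eta)$ to $(T_\#\mu,\lambda)$ and $S$ maps it back. The data processing inequality, used in both directions, gives
\[
\sD(T_\#\mu)=\KL{\mu}{\eta}=\sD(\mu)-\sum_{i\in M}\E_\mu[\log p_i(u_i;\bu_{-M})]=\sD(\mu)-G+L\,.
\]
Applying this to the exact step with the same mask shows that $G\leq\sD(\mu)$.

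In the same way, $T_K\circ\dots\circ T_1$ maps $(\mu_0,\mub)$ to $(\mu_K,\lambda)$ and $S_1\circ\dots\circ S_K$ maps it back, so $\KL{\mu_0}{\mub}=\sD_K$. Passing to tokens can only decrease the relative entropy.
\end{proof}

\begin{remark}[MDMs correspond to disjoint masks]\label{rem:mdm}
Take an MDM with fixed blocks $z_1,\dots,z_K$ and denoiser $p^\theta$. For each $j$, let step $K+1-j$ have mask $z_j$ and densities $q\,p^\theta(x_i;\bx_{z_1\cup\dots\cup z_{j-1}})$, where $\bx=\lfloor q\bu\rfloor$. The sampling phase of Algorithm~\ref{alg:res} then fills $z_1,\dots,z_K$ in this order from unused uniform variables, so it coincides with the MDM. Its output is uniform within each token cell, and hence $\sD_K=\KL{\pi}{\pb}$. The whole error of the MDM is stored in the residual law $\mu_K$.
\end{remark}

\section{The random-mask case}

\subsection{Rewriting the gain with the information profile}

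Let $\bar d_\mu(j)$ be the average of $d_\mu(z)$ over the sets of size $j$. The \emph{information profile} \citep{lavenant2025} of $\mu$ is $f_\mu(j)=\bar d_\mu(j+1)-\bar d_\mu(j)$, for $j=0,\dots,N-1$. If $M$ is uniform among the sets of size $m$ and $i$ is uniform in $M$, then $M^c$ and $M^c\cup\{i\}$ are uniform among the sets of their respective sizes. Therefore
\begin{equation}\label{eq:rectangle}
\E[G(\mu,M)]=m\,f_\mu(N-m)\,,\qquad\text{while}\qquad\sD(\mu)=\sum_{m=1}^Nf_\mu(N-m)\,.
\end{equation}
The error is the area under the profile, and a step removes a rectangle of width $m$ placed at its right end. An MDM places $K$ rectangles side by side under a single profile, which is why $\Ef$ is the error of a Riemann sum \citep{lavenant2025,chen2025}. In Algorithm~\ref{alg:res}, whatever is left after a step becomes the area under a new profile. It is then enough for one rectangle to capture a fixed fraction of the area.

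We have no control on the shape of the later profiles, so we use a random width for which the shape does not matter. The \emph{harmonic law} $\nu$ on non-empty subsets of $[N]$ is
\[
\nu(M)=\frac{1}{H_N\,|M|\binom{N}{|M|}}\,.
\]
Under $\nu$ the size is $m$ with probability $1/(mH_N)$, and the mask is uniform given its size.

\begin{lemma}\label{lem:harmonic}
For every real function $d$ on the subsets of $[N]$,
\[
\E_{M\sim\nu}\Big[\sum_{i\in M}\big(d(M^c\cup\{i\})-d(M^c)\big)\Big]=\frac{d([N])-d(\emptyset)}{H_N}\,.
\]
In particular, $\E_{M\sim\nu}[G(\mu,M)]=\sD(\mu)/H_N$ whenever $\sD(\mu)<\infty$.
\end{lemma}

\begin{proof}
Let $\bar d(j)$ be the average of $d$ over the sets of size $j$. As in \eqref{eq:rectangle}, the expectation given $|M|=m$ is $m(\bar d(N-m+1)-\bar d(N-m))$. After multiplying by $1/(mH_N)$, the sum over $m$ telescopes.
\end{proof}

\subsection{Resulting formula for the error}

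By a \emph{denoiser} $p$ we now mean a choice of densities $(p_i(\,\cdot\,;\bu_{-M}))_{i\in M}$ for every mask $M$. Its learning error on $\mu$ is
\begin{equation}\label{eq:Elearn}
\El(\mu,p)=\sum_{M\neq\emptyset}\frac{L(\mu,M,p)}{|M|\binom N{|M|}}=H_N\,\E_{M\sim\nu}[L(\mu,M,p)]\,.
\end{equation}
This is the usual excess training loss of an MDM. Indeed, when coordinates are revealed one at a time in a uniformly random order, the probability that $i\in M$ is revealed right after the set $M^c$ is $1/(|M|\binom N{|M|})$. By the chain rule, $\El(\mu,p)$ is thus the relative entropy error of the $N$-step sampler built from $p$, averaged over its order.

\begin{theorem}\label{thm:exact}
Suppose that step $k$ of Algorithm~\ref{alg:res} uses a denoiser $p^k$, which may be random and depend on the earlier steps, and a mask $M_k\sim\nu$ independent of $p^k$ and the earlier steps. Assume that $e_k=\E[\El(\mu_{k-1},p^k)]$ is finite. Then
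\begin{equation}\label{eq:exact}
\E\,\KL{\pi}{\pb}\leq\E\,\KL{\mu_0}{\mub}=\Big(1-\frac1{H_N}\Big)^K\sD_0+\sum_{k=1}^K\frac1{H_N}\Big(1-\frac1{H_N}\Big)^{K-k}e_k\,.
\end{equation}
In particular, for every $\pi$ on $\sX^N$,
\[
\E\,\KL{\pi}{\pb}\leq\max_ke_k+e^{-K/H_N}N\log q\,.
\]
\end{theorem}

\begin{proof}
Average \eqref{eq:onestep} over $M_k$, using Lemma~\ref{lem:harmonic} for the gain and \eqref{eq:Elearn} for the loss. Taking the remaining expectation gives
\begin{equation}\label{eq:recursion}
\E[\sD_k]=\Big(1-\frac1{H_N}\Big)\E[\sD_{k-1}]+\frac{e_k}{H_N}\,.
\end{equation}
Iterating and applying Proposition~\ref{prop:error} yields \eqref{eq:exact}. The coefficients of $e_1,\dots,e_K$ sum to at most one, which gives the last claim.
\end{proof}

The first term in \eqref{eq:exact} plays the role of $\Ef$. For $N=1024$, $q=50000$ and $K=128$, it is below $2\cdot10^{-4}$ for every target, whereas the right-hand side of \eqref{eq:LZ} is about $76$.

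Only the densities attached to the mask $M_k$ have to be fitted. To apply the theorem in that case, define $p^k$ on each mask as what the fitting procedure would return if that mask were drawn. Since $\E|M_k|=N/H_N$, the number of univariate conditionals fitted over all steps is $KN/H_N$ on average. Each factor $e$ in accuracy therefore costs about as many conditionals as one auto-regressive model.

\begin{corollary}\label{cor:steps}
In the setting of Theorem~\ref{thm:exact}, the following hold.
\begin{enumerate}
\item[(i)] Let $\varepsilon,\eta\in(0,1)$ and let $\pi$ be a distribution on $\sX^N$. If the steps are exact and
\[
K\geq H_N\log\frac{N\log q}{\varepsilon\eta}\,,
\]
then $\KL{\pi}{\pb}\leq\varepsilon$ with probability at least $1-\eta$ over the masks.
\item[(ii)] If $e_k\leq(1-\gamma)\E[\sD_{k-1}]+\bar e$ for all $k$, for some $\gamma\in(0,1]$ and $\bar e\geq0$, then
\[
\E\,\KL{\pi}{\pb}\leq e^{-\gamma K/H_N}\sD_0+\bar e/\gamma\,.
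\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Markov's inequality. For (ii), equation \eqref{eq:recursion} gives $\E[\sD_k]\leq(1-\gamma/H_N)\E[\sD_{k-1}]+\bar e/H_N$, which we iterate.
\end{proof}

The trivial denoiser $p_i\equiv1$ has $\El(\mu,p)=\sD(\mu)$. Part (ii) is therefore a boosting statement in the sense of \citep{schapire1990}: the denoisers need not be accurate, as long as each improves on the trivial one by a fixed fraction. By Remark~\ref{rem:mdm}, one can also start from the residuals of a trained MDM with a fixed order. Then $\sD_0$ is replaced by the total error of that model, so that the new steps reduce its learning error along with its factorization error.

\subsection{A bound per token that does not depend on the length}

An attractive feature of \eqref{eq:LZ} is that the error per token depends only on $K$ and $q$. The factor $e^{-K/H_N}$ does not have this property, because $\nu$ spends a growing share of the steps on very small masks. Such masks can be dropped if the profile is bounded, and we keep it bounded by rounding the conditionals.

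Say that $\mu$ has \emph{resolution} $Q$ if its density is constant on the cells of the grid of side $1/Q$. For instance, $\mu_0$ has resolution $q$. For such a $\mu$ and an integer $R\geq2$, we define the \emph{rounded step} as follows. Let $w_1,\dots,w_Q$ be the masses that $\mu(u_i|\bu_{-M})$ gives to the grid intervals. Set $n_j=\lfloor(R-1)Qw_j\rfloor+1$, and then increase $n_Q$ so that $\sum_jn_j=QR$. Consider the density that is constant on the $j$th interval and gives it mass $n_j/(QR)$. We let $p_i(\,\cdot\,;\bu_{-M})$ be either this density or the uniform one, whichever makes $\KL{\mu(u_i|\bu_{-M})}{p_i}$ smaller.

\begin{theorem}\label{thm:dimfree}
Let $K\geq1$ and $\theta=e^{-\sqrt K}$. Use rounded steps with $R=\lceil1/\theta\rceil+1$ and independent masks drawn from $\nu$ conditioned on $|M|\geq\theta N$. Then, for every $N$ and every $\pi$ on $\sX^N$, the sequence $(\sD_k)_k$ is non-increasing and
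\[
\E\,\KL{\pi}{\pb}\leq\E[\sD_K]\leq\big(4\log q+3K^{3/2}\big)\,Ne^{-\sqrt K}\,.
\]
\end{theorem}

\begin{proof}
In a rounded step, $p_i$ depends on $\bu_{-M}$ only through its grid cell, and it gives each grid interval a mass that is a positive multiple of $1/(QR)$. So $T$ maps each cell affinely onto a union of cells of side $1/(QR)$. By induction $\mu_k$ has resolution $qR^k$, and all steps are well defined.

The univariate conditional densities of $\mu_k$ are at most $qR^k$. Since $\log R\leq2\sqrt K$, all the profiles are bounded by $b=\log q+2K^{3/2}$. Moreover, $n_j/(QR)\geq(1-1/R)w_j$, so each masked coordinate contributes at most $\log\frac R{R-1}\leq\theta$ to the loss. The comparison with the uniform density ensures $L\leq G$, and thus $\sD_k\leq\sD_{k-1}$.

Let $m_0=\lceil\theta N\rceil$ and $Z=\sum_{m=m_0}^N1/m\leq1+\sqrt K$. Given the earlier steps, \eqref{eq:rectangle} shows that
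\[
\E[G-L]\geq\frac1Z\sum_{m=m_0}^N\big(f_{\mu_{k-1}}(N-m)-\theta\big)\geq\frac{\sD_{k-1}-\theta N(b+1)}{Z}\,.
\]
The left-hand side is non-negative, so we may replace $Z$ by $1+\sqrt K$ in the last expression. Iterating \eqref{eq:onestep} gives
\[
\E[\sD_K]\leq e^{-K/(1+\sqrt K)}N\log q+\theta N(b+1)\,.
\]
We conclude with $K/(1+\sqrt K)\geq\sqrt K-1$.
\end{proof}

\section{Worst-case lower bounds}

The masks used so far ignore the target. We now ask whether masks chosen with full knowledge of $\pi$ can do better. In this section $q=2$, and for $A\subseteq[N]$ we write $\chi_A(\bx)=\prod_{i\in A}(-1)^{x_i}$. These parities are orthonormal under the uniform law.

\subsection{The case of a single step}

\begin{proposition}\label{prop:onestep}
For every $N$ and $\eta>0$ there is a distribution $\pi$ on $\{0,1\}^N$, with $\sD_0>0$, for which every step satisfies $\sD_1\geq(1-1/H_N-\eta)\sD_0$.
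\end{proposition}

\begin{proof}
Take $\pi(\bx)=2^{-N}\big(1+\delta\sum_{A\neq\emptyset}\sqrt{\nu(A)}\,\chi_A(\bx)\big)$ and let $\delta\to0$ with $N$ fixed. The marginal on $z$ retains the terms with $A\subseteq z$, so a Taylor expansion gives $d_{\mu_0}(z)=\frac{\delta^2}2\nu\{A:A\subseteq z\}+\bigO(\delta^3)$. Hence
\[
\sD_0=\frac{\delta^2}2+\bigO(\delta^3)\,,\qquad G(\mu_0,M)=\frac{\delta^2}2\,\nu\{A:|A\cap M|=1\}+\bigO(\delta^3)\,.
\]
Fix $M\neq\emptyset$ and let $d(z)=\mathbf 1\{M\subseteq z\}$. Then $\sum_{i\in A}(d(A^c\cup\{i\})-d(A^c))=\mathbf 1\{|A\cap M|=1\}$, so Lemma~\ref{lem:harmonic} gives $\nu\{A:|A\cap M|=1\}=1/H_N$. The claim follows from \eqref{eq:onestep} and $L\geq0$.
\end{proof}

\subsection{The case of many steps}

The proof above suggests that, close to the uniform law, a step removes a parity $\chi_A$ only when its mask meets $A$ in exactly one point. The same rule governs radio networks, where a station hears a message only when exactly one of its neighbours transmits. There, random subsets of all scales give protocols with $\bigO(\log^2N)$ rounds \citep{baryehuda1992}, and some networks require that many \citep{alon1991}. The next theorem transfers this obstruction to Algorithm~\ref{alg:res}. Its proof has to control the nonlinear effect of all $K$ steps, and it is given in Appendix~\ref{app:lower}.

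\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $1\leq K\leq\sqrt N/6$ and
\[
\varepsilon_{N,K}=N\exp\Big(-C\Big(\sqrt K+\frac K{\log N}\Big)\Big)\,.
\]
Then there is a distribution $\pi$ on $\{0,1\}^N$ such that, for all masks $M_1,\dots,M_K$:
\begin{enumerate}
\item[(i)] any steps for which $\sD_k\leq\sD_0$ for all $k$ satisfy $\KL{\mu_0}{\mub}\geq\varepsilon_{N,K}$;
\item[(ii)] exact steps also satisfy $\KL{\pi}{\pb}\geq\varepsilon_{N,K}$ and $\TV(\pi,\pb)\geq1-e^{-\varepsilon_{N,K}}$.
\end{enumerate}
\end{theorem}

Here $\TV$ is the total variation distance. Part (i) covers every procedure in which no step increases the error, including procedures that plan all masks and densities jointly. Exact and rounded steps are of this kind. Let $\mathcal E(N,K)$ be the supremum over binary targets of the infimum of $\KL{\mu_0}{\mub}$ over such procedures. Theorems~\ref{thm:exact}, \ref{thm:dimfree} and~\ref{thm:lower} give, for $K\leq\sqrt N/6$ and universal constants $c,C>0$,
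\[
N\exp\Big(-C\Big(\sqrt K+\frac K{\log N}\Big)\Big)\leq\mathcal E(N,K)\leq CN\exp\Big(-c\Big(\sqrt K+\frac K{\log N}\Big)\Big)\,.
\]
The two regimes meet at $K\asymp\log^2N$. If $K$ is a small enough multiple of $\log^2N$ then $\varepsilon_{N,K}\geq\sqrt N$, and by (ii) the tokens generated by exact steps are asymptotically singular to the target. If $K$ is a large enough multiple, Corollary~\ref{cor:steps} makes the error polynomially small in $N$ for every target.

\section{The case of a fixed vocabulary}\label{sec:tokens}

The densities used above are richer objects than the outputs of a standard denoiser, which are probability vectors on $\sX$. We now implement the same idea with tokens only. Inverse distribution functions are replaced by the interval method of arithmetic coding \citep{han1997}, and each step appends $r\geq1$ auxiliary tokens.

Let $\by\in\sX^n$ be the current sequence, and let $M\subseteq[n]$ have size $m$. Read $\by_M$ as an integer $w\in\{0,\dots,q^m-1\}$ written in base $q$. The denoiser provides a product law $P=\bigotimes_{i\in M}p_i(\,\cdot\,;\by_{-M})$ on these integers. For $w=0,\dots,q^m$, set
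\[
\beta(w)=w+\Big\lfloor(q^{m+r}-q^m)\sum_{w'<w}P(w')\Big\rfloor\,.
\]
Then $\beta(0)=0$, $\beta(q^m)=q^{m+r}$ and
\begin{equation}\label{eq:interval}
\beta(w+1)-\beta(w)\geq\max\big\{1,\,(1-q^{-r})\,q^{m+r}P(w)\big\}\,.
\end{equation}
In place of $T$, we draw an integer uniformly from $[\beta(w),\beta(w+1))$, write its first $m$ digits in the positions $M$, and append its last $r$ digits to the sequence. In place of $S$, we read these $m+r$ digits, recover $w$, write it in the positions $M$, and drop the appended tokens. Recovering $w$ is a bisection that requires no further network evaluation. If the digits are uniform, \eqref{eq:interval} shows that the law of $w$ is within total variation $q^{-r}$ of $P$. So $S$ is again a factorized remasking step whose seed consists of the erased tokens.

Training starts from $\pi_0=\pi$ and produces residual laws $\pi_k$ on $\sX^{N+kr}$. Sampling starts from $N+Kr$ uniform tokens. The quantities $\sD$, $G$, $L$ and $\El$ are defined as before, with the uniform law on tokens as reference measure.

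\begin{theorem}\label{thm:tokens}
Draw each mask from the harmonic law on the current positions, independently as in Theorem~\ref{thm:exact}, and assume $\E[\El(\pi_{k-1},p^k)]\leq\bar e$ for all $k$. Then, with $H=H_{N+Kr}$,
\[
\E\,\KL{\pi}{\pb}\leq\bar e+e^{-K/H}N\log q+2Hq^{-r}\,.
\]
\end{theorem}

\begin{proof}
The sequence before a step is a function of the sequence after it. The step therefore increases the entropy by exactly $\E\log(\beta(w+1)-\beta(w))$. By \eqref{eq:interval},
\[
\sD(\pi_k)\leq\sD(\pi_{k-1})-\E_{\pi_{k-1}}[\log(q^mP(w))]-\log(1-q^{-r})\leq\sD(\pi_{k-1})-G+L+2q^{-r}\,.
\]
Let $n=N+(k-1)r$ and $a_k=\E[\sD(\pi_k)]-\bar e$. Lemma~\ref{lem:harmonic} and \eqref{eq:Elearn}, applied on $[n]$, give
\[
a_k\leq(1-1/H_n)\,a_{k-1}+2q^{-r}\leq(1-1/H)\max\{a_{k-1},0\}+2q^{-r}\,.
\]
Hence $a_K\leq e^{-K/H}N\log q+2Hq^{-r}$. The sampler maps $\pi_K$ to $\pi$ and the uniform law to $\pb$, so $\KL{\pi}{\pb}\leq\sD(\pi_K)$.
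\end{proof}

If $\log q$ and $1/\varepsilon$ are at most polynomial in $N$, the error is below $\bar e+\varepsilon$ with $K=\bigO(\log^2N)$ and $r=\bigO(\log N)$. The denoisers then act on sequences of length $N+\bigO(\log^3N)$ over the original vocabulary.

\section{Extensions and future work}

The main question we leave open is how hard the residual conditionals are to learn. For the families in Appendix~\ref{app:examples} they have the same form as those of the target. We do not claim this in general, and we have not tested the method on text. The arithmetic coding of Section~\ref{sec:tokens}, in particular, mixes positions and may make prediction harder. Corollary~\ref{cor:steps}(ii) gives a sufficient condition for success, and the progress $G-L$ of a step of Algorithm~\ref{alg:res} is a log-likelihood that can be estimated on held-out data.

Theorem~\ref{thm:lower} concerns coordinatewise monotone steps whose masks do not depend on the sample. It does not cover the steps of Section~\ref{sec:tokens}, masks chosen from the generated values, or jointly trained steps that first increase the error. Three unrestricted coupling layers are already universal in Wasserstein distance \citep{koehler2021}, and it would be interesting to know which of these freedoms allows step-by-step training with $o(\log^2N)$ steps. We also do not know whether the rounding in Theorem~\ref{thm:dimfree} is necessary.

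\appendix

\section{Toy examples: Gaussians and linear codes}\label{app:examples}

We describe two families that are preserved by exact steps, so that every stage poses the same kind of prediction problem as the first.

\paragraph{Gaussians}
Let $\pi=\mathcal N(0,\Sigma)$, with $\Sigma$ invertible and of unit diagonal. In the original coordinates, an exact step replaces each masked $x_i$ by the standardized residual of its linear regression on $\bx_{-M}$. The law remains Gaussian. Here $\sD_0=-\frac12\log\det\Sigma\leq\frac N2\log\kappa$, where $\kappa$ is the condition number of $\Sigma$. By \eqref{eq:headline}, the number of steps needed depends on $\kappa$ only through $\log\log\kappa$.

\paragraph{Linear codes}
Let $q=p^d$ with $p$ prime, identify a token with its $d$ digits in base $p$, and let $\pi$ be uniform on an affine subspace of $(\F_p^d)^N$. Given $\bx_{-M}$ and the preceding digits of $x_i$, each digit of $x_i$ is either determined or uniform. Which case occurs does not depend on the conditioning values. An exact step thus deletes the determined digits from the base-$p$ expansion of $u_i$. The new token consists of the remaining digits of $x_i$, followed by independent uniform digits coming from $\xi_i$. So $\mu_1$ is again the embedding of the uniform law on an affine subspace, and all steps can be computed by Gaussian elimination.

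This family shows why masks of all sizes are useful. If $\pi$ is uniform on the binary strings of even parity, every mask with $|M|\geq2$ has zero gain. Steps that always mask half of the coordinates then make no progress for $N\geq4$.

The family also separates Algorithm~\ref{alg:res} from unmasking. We stack Reed--Solomon codes, which were used as hard instances in \citep{chen2025}. Take a prime $p\in[N,2N]$ and independent uniform polynomials $P_j$ over $\F_p$ of degree less than $j$. Let $\pi$ be the law of $\bx$, where $x_i=(P_1(i),\dots,P_{N-1}(i))$. Consider an MDM with exact conditionals and fewer than $N$ rounds, whose planner may be randomized and may depend on all earlier tokens. At the first round that reveals two or more tokens, some number $a\leq N-2$ of tokens is visible. Two new values of $P_{a+1}$ are then drawn independently and uniformly, although this polynomial has only one degree of freedom left. The output lies in the support of $\pi$ with probability at most $1/p$, so its total variation error is at least $1-1/N$. On the same target $\log q\leq N\log(2N)$, and Corollary~\ref{cor:steps} gives error $1/N$ with $\bigO(\log^2N)$ steps.

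\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A family of sets that no short sequence of masks isolates}

Say that a set $A$ \emph{survives} $M_1,\dots,M_K$ if $A\neq\emptyset$ and $|A\cap M_k|\neq1$ for all $k$. The next lemma follows the method of \citep{alon1991}. We include a proof because we need a bound for a whole range of $K$.

\begin{lemma}\label{lem:family}
Let $J,K\geq1$ be integers with $K+2\leq2^J$. Set $n=4^J$ and $\ell=\lceil nKe^{12K/J}\rceil$. There is a family $\sA$ of at most $\ell$ non-empty subsets of $[n]$ such that, for all $M_1,\dots,M_K\subseteq[n]$, some member of $\sA$ survives.
\end{lemma}

\begin{proof}
Draw $j$ uniformly in $\{1,\dots,J\}$, and then include each element of $[n]$ in $A$ independently with probability $2^{-j}$. We claim that $A$ survives any fixed masks with probability at least $e^{-12K/J}$. Given the claim, draw $\ell$ independent copies of $A$. There are $2^{nK}$ sequences of masks, so the probability that some sequence has no survivor is at most $2^{nK}e^{-nK}<1$. Removing empty and repeated sets gives $\sA$.

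To prove the claim, add the mask $M_0=[n]$ and build sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_J$. At level $j$ we start from $U_{j-1}$. As long as some mask not yet absorbed has at most $2^j$ elements outside the current set, we \emph{absorb} it by adding these elements. The final set is $U_j$. The masks $M_1,\dots,M_K$ add at most $K2^J\leq n-2^{J+1}$ elements in total, so $M_0$ is never absorbed.

Let $\mathcal K_j\subseteq\{0,\dots,K\}$ index the masks not absorbed by the end of level $j$. For $k\in\mathcal K_j$, put $m_{k,j}=|M_k\setminus U_j|$, which is at least $2^j+1$. Given $j$, the set $A$ survives if it avoids $U_j$ and contains at least two elements of $M_k\setminus U_j$ for each $k\in\mathcal K_j$.

The first event has probability at least $\exp(-2\cdot2^{-j}|U_j|)$ and is independent of the others. The others are increasing in $A$. By Harris' inequality \citep{harris1960}, the probability of their intersection is at least the product of their probabilities. If $Y$ is binomial with parameters $m$ and $2^{-j}$, and $y=(m-1)2^{-j}>0$, then
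\[
\Pr(Y\leq1)=(1-2^{-j})^{m-1}(1+y)\leq e^{-y}(1+y)\leq\frac{1+y}{1+y+y^2/2}\,.
\]
Hence $\Pr(Y\geq2)\geq(1+2/y+2/y^2)^{-1}\geq e^{-2/y}$. The survival probability given $j$ is thus at least $e^{-c_j}$, where
\[
c_j=2\cdot2^{-j}|U_j|+\sum_{k\in\mathcal K_j}\frac{2\cdot2^j}{m_{k,j}-1}\,.
\]
We sum over $j$. A mask absorbed at level $j_0$ adds at most $2^{j_0}$ elements, so it contributes at most $2\sum_{j\geq j_0}2^{j_0-j}\leq4$ to the first terms. For the second terms, let $j_1$ be the last level with $k\in\mathcal K_{j_1}$. For $j\leq j_1$ we have $m_{k,j}-1\geq m_{k,j_1}-1\geq2^{j_1}$, so this mask contributes at most $2\sum_{j\leq j_1}2^{j-j_1}\leq4$. Therefore $\sum_jc_j\leq4K+4(K+1)\leq12K$, and the claim follows from Jensen's inequality.
\end{proof}

\subsection{From surviving sets to sampling error}

\underline{A preliminary inequality.}
Let $\rho$ be a density on a unit cube and $h^2=\int(\sqrt\rho-1)^2\,\rmd\lambda$. Recall that $h^2\leq\KL{\rho}{\lambda}$. We have
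\[
\rho-1=2(\sqrt\rho-1)+(\sqrt\rho-1)^2=2\sqrt\rho\,(\sqrt\rho-1)-(\sqrt\rho-1)^2\,.
\]
By the Cauchy--Schwarz inequality, every measurable $g$ with $|g|\leq2$ therefore satisfies
\begin{equation}\label{eq:hell}
\Big|\int g\,(\rho-1)\,\rmd\lambda\Big|\leq2h\min\big\{\|g\|_{L^2(\lambda)},\|g\|_{L^2(\rho)}\big\}+2h^2\,.
\end{equation}
We will also use superadditivity: the relative entropy of a law with respect to $\lambda$ is at least the sum of those of its marginals on disjoint sets of coordinates.

\underline{1st step: the target.}
Let $J=\min\{\lfloor\log_4N\rfloor,\lceil\sqrt K\rceil+2\}$. Then $K+2\leq2^J$, because $2^{\lfloor\log_4N\rfloor}>\sqrt N/2\geq3K$ and $4\cdot2^{\sqrt K}\geq K+2$. Take $n$, $\ell$ and $\sA$ from Lemma~\ref{lem:family}, and set
\[
\delta=2^{-10}\ell^{-3}\,,\qquad a=\ell\delta^2\,,\qquad B=\lfloor N/n\rfloor\geq N/(2n)\,.
\]
Since $K\leq\sqrt n$, we have $K^2\sqrt n\leq nK\leq\ell$. Consequently
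\begin{equation}\label{eq:small}
Kn^{1/4}a^{3/4}\leq\ell^{5/4}\delta^{3/2}\leq\delta/32\,.
\end{equation}
Under $\pi$, let the first $Bn$ bits form $B$ independent blocks, each with law $2^{-n}(1+\delta\sum_{A\in\sA}\chi_A)$. Let the remaining bits be independent and uniform. The block law is strictly positive. Its relative entropy to the uniform law is at most its chi-squared divergence, which is at most $a$. Thus $\sD_0\leq Ba$.

Fix the masks. In each block $b$, choose a copy $A_b$ of a member of $\sA$ that survives the masks restricted to that block. We extend parities to the cube by $\chi_A(\bu)=\prod_{i\in A}s(u_i)$, where $s=1$ on $[0,\frac12)$ and $s=-1$ on $[\frac12,1]$. Then $\E_{\mu_0}[\chi_{A_b}]=\delta$ and $\E_\lambda[\chi_{A_b}]=0$.

\underline{2nd step: every step is close to the identity.}
Assume $\sD_k\leq Ba$ for all $k$, as is the case in part (i). Consider step $k$, with mask $M$. For $i\in M$, let $\tau_i=\sup_t|F_i(t;\bu_{-M})-t|$, which is a function of $\bu_{-M}$. Write $\rho_i=\mu_{k-1}(u_i|\bu_{-M})$. Since $\tau_i\leq\TV(p_i,\rho_i)+\TV(\rho_i,\lambda)$, Pinsker's inequality gives $\tau_i^2\leq\KL{\rho_i}{p_i}+\KL{\rho_i}{\lambda}$. With \eqref{eq:onestep}, we obtain
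\begin{equation}\label{eq:tau}
\E_{\mu_{k-1}}\Big[\sum_{i\in M}\tau_i^2\Big]\leq L+G=\sD_k-\sD_{k-1}+2G\leq\sD_k+\sD_{k-1}\leq2Ba\,.
\end{equation}

\underline{3rd step: surviving parities barely change.}
Fix a block $b$ and let $I=A_b\cap M$. If $I$ is empty, step $k$ leaves $\chi_{A_b}$ unchanged, and we set $w_b=0$. Otherwise $|I|\geq2$. In that case we condition on $\bu_{-M}$, let $\rho=\mu_{k-1}(\bu_I|\bu_{-M})$, and put
\[
t^2=\sum_{i\in I}\tau_i^2\,,\qquad h^2=\int(\sqrt\rho-1)^2\,\rmd\lambda\,,\qquad w_b=t^2+h^2\,.
\]
Up to a sign, the change in the conditional expectation of $\chi_{A_b}$ is $\int g\rho\,\rmd\lambda$, where
\[
g(\bu_I)=\prod_{i\in I}s(F_i(u_i))-\prod_{i\in I}s(u_i)\,.
\]
The functions $s\circ F_i$ and $s$ differ on an interval of length $|F_i^{-1}(\frac12)-\frac12|\leq\tau_i$. This has two consequences. First, $\|g\|_{L^2(\lambda)}^2\leq4\sum_{i\in I}\tau_i\leq4\sqrt n\,t$. Second, $|\int s\circ F_i\,\rmd\lambda|\leq\min\{1,2\tau_i\}$. Because $I$ contains two distinct indices $i$ and $j$, it follows that
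\[
\Big|\int g\,\rmd\lambda\Big|\leq4\tau_i\tau_j\leq2t^2\,.
\]
This is the only place where survival is used. By \eqref{eq:hell},
\[
\Big|\int g\rho\,\rmd\lambda\Big|\leq2t^2+4n^{1/4}t^{1/2}h+2h^2\leq2w_b+4n^{1/4}w_b^{3/4}\,.
\]
The left-hand side is also at most $2$. Treating the cases $w_b\leq1$ and $w_b>1$ separately, we find that it is at most $6n^{1/4}w_b^{3/4}$.

The sets $I$ of different blocks are disjoint. By superadditivity and the chain rule, the expectations of the terms $h^2$ sum to at most $\E\,\KL{\mu_{k-1}(\bu_M|\bu_{-M})}{\lambda}\leq\sD_{k-1}\leq Ba$. Together with \eqref{eq:tau}, this gives $\sum_b\E[w_b]\leq3Ba$. By Jensen's inequality,
\[
\frac1B\sum_{b=1}^B\big|\E_{\mu_k}[\chi_{A_b}]-\E_{\mu_{k-1}}[\chi_{A_b}]\big|\leq6n^{1/4}(3a)^{3/4}\leq14n^{1/4}a^{3/4}\,.
\]
Summing over $k$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:survive}
\frac1B\sum_{b=1}^B\E_{\mu_K}[\chi_{A_b}]\geq\frac\delta2\,.
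\end{equation}
Superadditivity and Pinsker's inequality now yield
\begin{equation}\label{eq:part1}
\KL{\mu_0}{\mub}=\sD_K\geq\frac12\sum_{b=1}^B\big(\E_{\mu_K}[\chi_{A_b}]\big)^2\geq\frac{B\delta^2}8\,.
\end{equation}

\underline{4th step: the error on tokens.}
Suppose now that the steps are exact. We first check that the choice of versions of the conditionals is irrelevant. We have $\lambda\ll\mu_0$. If $\lambda\ll\mu_{k-1}$, then $(S_k)_\#\lambda\ll\mu_{k-1}$, and applying $T_k$ gives $\lambda\ll\mu_k$. So all conditionals are determined $\lambda$-almost everywhere, and the sampler only visits laws that are absolutely continuous with respect to $\lambda$.

By induction, each $\mu_k$ is a product over the blocks and each step acts separately on each block, as an exact step for that block. Hence $\pb$ is also a product over the blocks. We restrict all objects to one block, with surviving set $A$. In this block $\sD_k\leq a$ for all $k$, so \eqref{eq:survive} with $B=1$ gives $\E_{\mu_K}[\chi_A]\geq\delta/2$.

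Follow a sample of $\mu_0$ through $T_1,\dots,T_K$. In an exact step, given $\bu_{-M}$, the sign $s(u_i)$ changes with probability $|F_i(\frac12)-\frac12|\leq\tau_i$. Since $L=0$, the first inequality in \eqref{eq:tau} gives $\E[\sum_i\tau_i^2]\leq G\leq a$. The probability that some sign changes during the $K$ steps is therefore at most $K\sqrt{na}$. Let $S=S_1\circ\dots\circ S_K$ and $g=\chi_A\circ S-\chi_A$. As $S$ recovers the sample from its final residual, we get $\|g\|^2_{L^2(\mu_K)}\leq4K\sqrt{na}$. Using \eqref{eq:hell} with $\rho=\mu_K$ and $h^2\leq a$, and then \eqref{eq:small},
\begin{align*}
\E_\pi[\chi_A]-\E_{\pb}[\chi_A]&=\int(\chi_A\circ S)(\mu_K-1)\,\rmd\lambda=\E_{\mu_K}[\chi_A]+\int g\,(\mu_K-1)\,\rmd\lambda\\
&\geq\frac\delta2-4K^{1/2}n^{1/4}a^{3/4}-2a\geq\frac\delta2-\frac{6\delta}{32}\geq\frac\delta4\,.
\end{align*}
In each block, the two token laws are thus at total variation distance at least $\delta/8$.

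We return to the full sequence and consider the affinity $\alpha=\sum_{\bx}\sqrt{\pi(\bx)\pb(\bx)}$. Affinities multiply over independent blocks, and the affinity of two laws is at most $(1-\TV^2)^{1/2}$. Hence $\alpha\leq e^{-B\delta^2/128}$, and
\begin{equation}\label{eq:part2}
\KL{\pi}{\pb}\geq-2\log\alpha\geq\frac{B\delta^2}{64}\,,\qquad\TV(\pi,\pb)\geq1-\alpha\geq1-e^{-B\delta^2/128}\,.
\end{equation}

\underline{5th step: the size of the bound.}
We have $B\delta^2/128\geq2^{-28}Nn^{-1}\ell^{-6}\geq2^{-28}N\ell^{-7}$ and $\ell\leq2\cdot8^Je^{12K/J}$. By the choice of $J$, and since $N\geq36$, we also have $J\leq4\sqrt K$ and $K/J\leq\sqrt K+3K/\log N$. It follows that $B\delta^2/128\geq\varepsilon_{N,K}$ for a universal constant $C$. Parts (i) and (ii) now follow from \eqref{eq:part1} and \eqref{eq:part2}. \qed

\end{document}
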